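# A SHORT PROOF OF THE WORST-CASE THEOREM FOR K-GREEDY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A K-greedy algorithm builds an independent set in blocks of prescribed sizes. Frieze proved that, under two conditions on the block sizes, its worst-case ratio equals a quotient of upper and lower ranks.

We give a short proof of this theorem by counting the elements in blocks whose mean weight exceeds a threshold and integrating over the threshold. The same argument allows one of the two conditions to be weakened.

**Key-words:** Independence Systems, Greedy Algorithms, Rank Quotient, Worst Case Analysis.

## §1. Introduction

Throughout, $(E,F)$ is an independence system: $E$ has $n$ elements and $F$ is a non-empty family of subsets of $E$, closed under taking subsets. Given $w:E\to\mathbb R$, one seeks $A\in F$ for which $w(A)=\sum_{e\in A}w(e)$ is large.

Two exact worst-case results form the background to this note.

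(WC$_1$) The ordinary greedy algorithm obtains at least the fraction $q(E,F)$ of the optimum, where $q(E,F)$ is the rank quotient, and this is best possible. See Jenkyns [3] or Korte and Hausmann [4].

(WC$_2$) Suppose instead that the algorithm adds $k_t$ elements at step $t$, and is compared with independent sets of non-negative elements whose size is a partial sum $j_1+\dots+j_p$. Under conditions (2.1) below, the worst-case ratio is again a quotient of ranks. See Frieze [1, Theorem 3.1].

Related algorithms that add several elements at a time were analysed by Hausmann, Korte and Jenkyns [2].

Our aim is a simple proof of WC$_2$, which contains WC$_1$. The only earlier proof we know is that of [1]. It selects an extremal weight function by a topological argument, derives a family of alternative inequalities from extremality, and combines them by a linear program and a backward induction. None of these steps is needed here.

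Several ingredients are borrowed. From [1] we take the division of the comparison set into blocks, the idea of trying to extend an initial part of the greedy solution inside the leading blocks, and the weights that give the lower bound. Our integral is a continuous form of the summation by parts in the standard proof of WC$_1$ [4].

The simplification comes from cutting both solutions at one common threshold on the *mean weight of a block*. The part of the greedy solution that remains cannot be extended by a block inside the remaining part of the comparison set. The definition of the rank quotient then compares their sizes directly.

In §2 we prove WC$_2$ in full, using no outside results. In §3 we weaken its second condition. The results of [1] on K-matroids and interchange algorithms already have short proofs and are not treated here.

## §2. The Worst-Case Ratio

Let $J=j_1,\dots,j_b$ and $K=k_1,\dots,k_a$ be sequences of positive integers, each with sum at least $n$. Frieze's conditions are

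(2.1a) $\quad j_1\ge k_1$,

(2.1b) $\quad j_r\le k_s$ for all $r\ge1$ and $s\ge2$.

**K-Greedy Algorithm**

(S0) Start with $G=\emptyset$ and $t=1$.

(S1) Call $Z\subseteq E-G$ a *candidate* if $|Z|=k_t$, $G\cup Z\in F$, $w\ge0$ on $Z$ and $w(Z)>0$. If there is no candidate, go to (S3).

(S2) Add to $G$ a candidate $G_t$ of greatest weight, breaking ties arbitrarily. Increase $t$ by 1 and, if $t\le a$, return to (S1).

(S3) Output $G$.

**Notation**

For $D=J$ or $K$, let $F_D$ consist of the members of $F$ whose size is one of the partial sums $d_1,\ d_1+d_2,\dots$ of $D$. A *$D$-basis* of $S\subseteq E$ is an inclusion-maximal member of $F_D$ contained in $S$.

Let $ur_D(S)$ and $lr_D(S)$ be the largest and smallest sizes of a $D$-basis of $S$. If there is no $D$-basis, they are $0$ and $1$ respectively. Put
$$W=W(J,K)=\max_{S\subseteq E}\ ur_J(S)/lr_K(S).$$
These definitions give at once:

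(2.2) If $U\in F_J$, $U\subseteq S$ and $V$ is a $K$-basis of $S$, then $|U|\le ur_J(S)\le W\,lr_K(S)\le W|V|$.

Let $\mathrm{OPT}_J(w)$ be the greatest weight of a set $M\in F_J$ with $w\ge0$ on $M$, or $0$ if there is no such set. Finally,
$$\mathrm{WORST}(J,K)=\sup\ \mathrm{OPT}_J(w)/w(G),$$
taken over all $w$ and all possible outputs $G$ with $w(G)>0$. An empty supremum is read as $0$.

**Lemma 2.1**

Assume (2.1). If $G$ is an output of the algorithm, $M\in F_J$ and $w\ge0$ on $M$, then $w(M)\le W\,w(G)$.

**Proof**

The blocks of $G$ are the sets $G_1,G_2,\dots$ chosen in (S2). List $M$ in order of non-increasing weight and cut it into consecutive blocks $M_1,M_2,\dots$ of sizes $j_1,j_2,\dots$.

For $\lambda>0$, call a non-empty set *heavy* if its mean weight exceeds $\lambda$. Let $m(\lambda)$ and $g(\lambda)$ be the total sizes of the heavy blocks of $M$ and of $G$. A block $B$ contributes $|B|$ to its total exactly when $\lambda<w(B)/|B|$, so
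$$w(M)=\int_0^\infty m(\lambda)\,d\lambda,\qquad w(G)=\int_0^\infty g(\lambda)\,d\lambda .$$
It is therefore enough to prove that $m(\lambda)\le W g(\lambda)$ for each $\lambda>0$.

Fix $\lambda$ with $m(\lambda)>0$. The heavy blocks of $M$ are $M_1,\dots,M_r$ for some $r\ge1$. Let $U\in F_J$ be their union. The $j_r$ lightest elements of $U$ form the heavy set $M_r$, and hence

(2.3) every subset of $U$ with at least $j_r$ elements is heavy.

Indeed, the mean of such a subset is at least the mean of its own $j_r$ lightest elements, which is at least the mean of $M_r$.

By (2.1a) we can take the $k_1$ heaviest elements of $M_1$. They form a heavy candidate at step 1, so $G_1$ exists and is heavy. Let $s\ge1$ be largest such that $G_1,\dots,G_s$ exist and are all heavy, and let $V$ be their union.

Then $V$ is a $K$-basis of $U\cup V$. Otherwise $s<a$ and there is $Z\subseteq U-V$ with $|Z|=k_{s+1}$ and $V\cup Z\in F$. By (2.1b) and (2.3), $Z$ is a heavy candidate at step $s+1$. So $G_{s+1}$ exists and is heavy, contrary to the choice of $s$.

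Now (2.2) gives $m(\lambda)=|U|\le W|V|\le Wg(\lambda)$. ∎

**Theorem 2.1** (Frieze [1])

For every independence system and all $J,K$ satisfying (2.1),
$$\mathrm{WORST}(J,K)=W(J,K).$$

**Proof**

(a) $\mathrm{WORST}(J,K)\le W$. This follows from lemma 2.1.

(b) $\mathrm{WORST}(J,K)\ge W$. We may assume $W>0$. Choose $S$ attaining the maximum that defines $W$. Then $S$ has a $J$-basis, and so by (2.1a) it has a $K$-basis. Let $V$ be a smallest $K$-basis of $S$.

Put $w=1$ on $S$ and $w=-1$ elsewhere, so that $\mathrm{OPT}_J(w)=ur_J(S)$. At any one step all candidates lie in $S$ and have equal weight. The algorithm may therefore choose $V$ block by block, and it then stops because $V$ is a $K$-basis of $S$. The resulting ratio is $ur_J(S)/lr_K(S)=W$. ∎

Taking every $j_r$ and $k_s$ equal to 1 gives WC$_1$.

## §3. The Condition on Block Sizes

Condition (2.1b) was used only once. It can be restricted to the pairs $r,s$ in the following statement.

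**Theorem 3.1**

Suppose that $j_1\ge k_1$ and that

(3.1) $\quad j_r\le k_s$ whenever $s\ge2$ and $k_1+\dots+k_s\le j_1+\dots+j_r$.

Then $\mathrm{WORST}(J,K)=W(J,K)$ for every independence system.

**Proof**

Only the inequality $|U|\le W|V|$ in lemma 2.1 has to be checked again. If $V$ is a $K$-basis of $U\cup V$, it follows from (2.2). Suppose that it is not, so that $s<a$.

If $|U|\ge k_1+\dots+k_{s+1}$, then (3.1) gives $j_r\le k_{s+1}$ and we reach the same contradiction as before.

Thus $|U|<k_1+\dots+k_{s+1}$. Since $U\in F$ and $|U|\ge k_1$, the set $U$ has a $K$-basis $V'$. Its size is a partial sum of $K$, so $|V'|\le k_1+\dots+k_s=|V|$. Applying (2.2) with $S=U$ gives $|U|\le W|V'|\le W|V|$. ∎

For example, when $J=K$, theorem 3.1 applies whenever $k_2\ge k_3\ge\cdots$, with $k_1$ arbitrary. Condition (2.1b) would require $k_1\le k_2=k_3=\cdots$.

The condition $j_1\ge k_1$ is not sufficient by itself, as Frieze [1] showed with a system on twelve elements. Here is a smaller example. Let $E=\{1,2,3,4\}$, with maximal independent sets $\{1,2,3\}$ and $\{3,4\}$, and let $J=3,3$ and $K=1,1,1,1$. Only $\{1,2,3\}$ and $E$ have $J$-bases, and their lower ranks $lr_K$ are 3 and 2, so $W=3/2$. Give element 3 weight 0 and the others weight 1. Then $\mathrm{OPT}_J(w)=2$, while the algorithm may choose element 4 and stop. Hence $\mathrm{WORST}(J,K)\ge2>W$.

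## REFERENCES

[1] A.M. Frieze, "K-greedy algorithms", in: L.B. Wilson, C.S. Edwards and V.J. Rayward-Smith, eds., Combinatorial Optimization III, University of Stirling (1982).

[2] D. Hausmann, B. Korte and T.A. Jenkyns, "Worst case analysis of greedy type algorithms for independence systems", Mathematical Programming Study 12 (1980) 120-131.

[3] T.A. Jenkyns, "The efficacy of the greedy algorithm", Proceedings of the 7th Southeastern Conference on Combinatorics, Graph Theory and Computing (1976).

[4] B. Korte and D. Hausmann, "An analysis of the greedy heuristic for independence systems", Annals of Discrete Mathematics 2 (1978) 65-74.
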